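\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\side}{side}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\ord}{ord}

\title{Target Controllability of Lattice Graphs:\\
Nearly Matching Bounds for All Finite Target Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of target nodes in a network can be steered to arbitrary states only when its output controllability Gramian is nonsingular.
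We study this condition for every finite target set in the infinite nearest neighbor lattice with uniform weights, where driver nodes may be placed anywhere.
In two dimensions, let $\kappa$ be the largest ratio of the number of targets in a square to the side of that square.
We prove that the minimum number of drivers for $n$ targets lies between $\kappa/8$ and $360\,\kappa\log_2^2(2n)$.
We also determine, up to absolute constant factors, how many of the targets $m$ drivers can control: the answer is a one-dimensional Hausdorff content of the target set.
This second law holds in every higher dimension up to a polylogarithmic factor.
Finally, the minimum number of drivers in the infinite lattice is exactly the threshold above which the worst-case control energy of a finite lattice, for fixed targets and control time, stays bounded as the lattice grows.
\end{abstract}

\section{INTRODUCTION}
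Two questions recur in the control of complex networks: how many nodes must receive an input, and how much energy the inputs must supply \cite{liu}.
In a large network one usually prescribes the final states of only some nodes, the targets \cite{gao,energy}.
The energy is then a quadratic form in the inverse of the output controllability Gramian, so the question about inputs has to be answered first.
For general linear systems it is NP-hard \cite{olshevsky}.

Lattice graphs model meshes and spatially extended systems, and they are among the few large networks that can be treated analytically.
Klickstein and Sorrentino \cite{ks} expressed the Gramian of the infinite lattice through modified Bessel functions and used it to predict the control energy of finite lattices.
In \cite{ks2} they bounded the energy in terms of the distance from driver to target.
Both papers assume that the output Gramian is invertible.
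They leave open which target sets allow this, and with how many drivers.

Existing criteria do not settle the matter.
Structural target controllability \cite{gao,li} treats the weights as free parameters, so it misses the dependencies created by equal weights.
Criteria based on graph distances \cite{waarde,yazicioglu} apply to equal weights, but they are only sufficient, and Section~\ref{sec:example} shows that counting distances can be very conservative.
The characterization for grid graphs in \cite{notarstefano} concerns the full state of a finite grid.

In this paper we show that the answer is geometric: a driver can control, roughly, a one-dimensional set of targets.
The Bessel recurrence limits a driver to $O(r)$ targets in any cube of side $r$.
Our main result is that on the two-dimensional lattice this is the only obstruction, up to a squared logarithm in the number of drivers, however the targets are arranged.
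We also find the largest rank of the output Gramian for any number of drivers, up to constant factors when $d=2$ and up to polylogarithmic factors when $d\ge3$.
The drivers may be far from the targets, and we do not estimate the size of the resulting energy.

The proofs replace a distant driver by an algebraic curve.
In two dimensions we then use a degree bound of Lebl and Peters \cite{lebl}, which extends work of D'Angelo, Kos and Riehl \cite{dangelo}.
In higher dimensions we adapt the Wronskian method of Brownawell and Masser \cite{bm} and Voloch \cite{voloch}.
These tools concern a single curve, and much of our work consists of making the contributions of different drivers add.

\section{BACKGROUND}
\subsection{Lattice Graphs and Target Sets}
The nodes of the lattice are the points $\bi=(i_1,\dots,i_d)\in\mathbb{Z}^d$, $d\ge2$.
Nearest neighbors are joined by edges of weight $s>0$, and every node has a self-loop of weight $-p<0$.
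The target set $\T$ is finite and nonempty.
We choose the origin so that all targets have nonnegative coordinates, and we write
\[
\ell=\log_2(2|\T|).
\]

A \emph{cube of side $r$} is a product of $d$ intervals of $r$ consecutive integers.
For a finite set $S$, $\side(S)$ is the least side of a cube containing $S$.
A cube is \emph{dyadic} if its side is $2^n$ and its lowest corner lies in $2^n\mathbb{Z}^d$.
Every cube of side $r$ is covered by $2^d$ dyadic cubes of side less than $2r$.
Distances are taken in the maximum norm unless stated otherwise.

The \emph{linear density} of $\T$ and, for an integer $m\ge1$, its \emph{$m$-content} are
\begin{align}
\kappa(\T)&=\max_Q\frac{|\T\cap Q|}{\side(Q)},\\
H_m(\T)&=\min_{\{Q_l\}}\Big\{m\sum_l\side(Q_l)+\Big|\T\setminus\bigcup_lQ_l\Big|\Big\}.
\end{align}
Here $Q$ ranges over cubes and $\{Q_l\}$ over finite, possibly empty, families of cubes.
Thus $\kappa(\T)\ge1$, and $H_1$ is the discrete one-dimensional Hausdorff content.
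The definitions give
\begin{equation}\label{eq:mass}
H_m(\T)\ge|\T|\min\{1,m/\kappa(\T)\}.
\end{equation}

We use Vitali's covering lemma in its finite form: every finite family of cubes has a disjoint subfamily whose concentric cubes of triple side cover the whole family.
It gives a discrete version of Frostman's lemma.

\begin{lemma}\label{lem:frostman}
There is a set $S\subseteq\T$ with $\kappa(S)\le m$ and $|S|\ge H_m(\T)/3$.
\end{lemma}
\begin{proof}
Let $S$ be maximal with $\kappa(S)\le m$.
Each node of $\T\setminus S$ lies in a cube $Q$ with $|S\cap Q|=m\side(Q)$.
Choose disjoint cubes $Q_l$ of this kind whose triples cover $\T\setminus S$.
Then
\[
H_m(\T)\le3m\sum_l\side(Q_l)+\Big|S\setminus\bigcup_lQ_l\Big|\le3|S|.\qedhere
\]
\end{proof}

\subsection{Minimum Energy Control}
Each node of a finite driver set $\D$ receives its own input.
With $\mathcal{N}_\bi$ the set of nearest neighbors of $\bi$, the states obey
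\begin{equation}
\dot x_\bi=-px_\bi+s\sum_{\bj\in\mathcal{N}_\bi}x_\bj+\sum_{\ba\in\D}\delta_{\bi,\ba}u_\ba .
\end{equation}
The output Gramian $\bar W$ at a time $0<t_f<\infty$ is indexed by $\T$ and has entries \cite{ks}
\begin{equation}\label{eq:gram}
\bar W_{\bi,\bj}=\sum_{\ba\in\D}\int_0^{t_f}e^{-2p\tau}g_{\bi-\ba}(s\tau)\,g_{\bj-\ba}(s\tau)\,d\tau,
\end{equation}
where $g_\bi(y)=\prod_{k=1}^dI_{i_k}(2y)$ and $I_n$ is the modified Bessel function of the first kind.
We say that $\D$ \emph{controls} $\T$ if $\bar W$ is nonsingular.
In that case a control action $\mathbf{b}$ costs the energy $\mathbf{b}^T\bar W^{-1}\mathbf{b}$.

The rank of $\bar W$ is the size of the largest subset of $\T$ that $\D$ controls.
By analyticity, a vector $\bc$ is in the kernel of $\bar W$ exactly when
\begin{equation}\label{eq:kernel}
\sum_{\bi\in\T}c_\bi\,g_{\bi-\ba}(y)\equiv0\qquad\text{for all }\ba\in\D .
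\end{equation}
The rank therefore does not depend on $p$, $s$ or $t_f$.
Let $R_m(\T)$ be its largest value over all sets of at most $m$ drivers in $\mathbb{Z}^d$.
Let $n_D(\T)$ be the least $m$ with $R_m(\T)=|\T|$.
Taking $\D=\T$ and $y=0$ shows that $n_D(\T)\le|\T|$.

\subsection{Ratios of Modified Bessel Functions}\label{sec:bessel}
For every integer $n$ we have \cite{as}
\begin{equation}\label{eq:rec}
I_{n-1}(2y)-I_{n+1}(2y)=\frac ny\,I_n(2y).
\end{equation}
For $n\ge1$, the ratio $q_n(y)=I_n(2y)/I_{n-1}(2y)$ is therefore a power series satisfying $q_n=(y/n)(1-q_nq_{n+1})$.
Define
\begin{equation}\label{eq:zeta}
\zeta(y)=\frac{\sqrt{1+4y^2}-1}{2y},\quad\text{so that}\quad\zeta=y(1-\zeta^2).
\end{equation}
We need three properties.
\begin{enumerate}
\item Each Taylor coefficient of $q_n$ is a rational function of $n$ with no pole at a positive integer.
\item If $N\to\infty$ and $N/n\to\alpha>0$, then $q_n(Ny)\to\zeta(\alpha y)$ coefficientwise.
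\item For distinct $\alpha_1,\dots,\alpha_k>0$, the functions $\zeta(\alpha_jy)$ generate a field of degree $2^k$ over $\mathbb{C}(y)$. The products $\prod_j\zeta(\alpha_jy)^{\epsilon_j}$, $\epsilon_j\in\{0,1\}$, form a basis.
\end{enumerate}
The first two follow from the equation for $q_n$ by induction on the order of the coefficient.
The third holds because the polynomials $1+4\alpha_j^2y^2$ are squarefree and pairwise coprime.

If finitely many vectors of power series converge coefficientwise, their rank is eventually at least the rank of their limits, because a nonzero minor stays nonzero.
We refer to this as semicontinuity.

\section{RESULTS}
The following statements hold for every finite target set and every integer $m\ge1$.
The constants have not been optimized.

\begin{theorem}\label{thm:drivers}
For $d=2$,
\[
\tfrac18\,\kappa(\T)\le n_D(\T)\le360\,\kappa(\T)\,\ell^2 .
\]
Moreover, $n_D(\T)=1$ if, for every $r$, each square of side $r$ contains at most $2+r/4$ targets.
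\end{theorem}

\begin{theorem}\label{thm:rank2}
For $d=2$,
\[
\tfrac1{2304}\,H_m(\T)\le R_m(\T)\le8\,H_m(\T).
\]
\end{theorem}

\begin{theorem}\label{thm:rankd}
For $d\ge3$ there is $c_d>0$, depending only on $d$, such that
\[
c_d\,\ell^{-4(d-2)}H_m(\T)\le R_m(\T)\le d\,2^dH_m(\T).
\]
\end{theorem}

We begin with the steps common to all dimensions, then treat the two-dimensional lattice, and finally pass to general $d$ by induction.

\subsection{From Drivers to Curves}
The first lemma gives the upper bounds on $R_m$ and the lower bound on $n_D$.
It also shows that no search is needed to place the drivers.

\begin{lemma}\label{lem:upper}
We have $R_m(\T)\le d2^dH_m(\T)$ and $n_D(\T)\ge\kappa(\T)/(d2^d)$.
If $m$ drivers are drawn independently and uniformly from $\{-N,\dots,-1\}^d$, then $\bar W$ has rank $R_m(\T)$ with probability tending to one as $N\to\infty$.
\end{lemma}
\begin{proof}
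Suppose that $\T\subseteq\{0,\dots,r-1\}^d$, and put a driver at any node $-\ba$.
By Eq.~\ref{eq:rec}, for $0\le i<r$ the function $I_{a+i}(2y)$ is a combination of $I_a(2y)$ and $I_{a+1}(2y)$.
Its coefficients are polynomials in $a$ and $1/y$, of degree less than $r$ in $1/y$.
Hence
\[
\big(g_{\bi+\ba}(y)\big)_{\bi\in\T}=M(\ba)\,\phi_\ba(y),
\]
where the matrix $M(\ba)$ is polynomial in $\ba$, and $\phi_\ba$ lists the functions $y^{-l}g_{\ba+\epsilon}(y)$ with $0\le l\le d(r-1)$ and $\epsilon\in\{0,1\}^d$.
This list has at most $d2^dr$ entries.
For drivers at $-\ba^1,\dots,-\ba^m$, Eq.~\ref{eq:kernel} gives
\begin{equation}\label{eq:formal}
\operatorname{rank}\bar W\le\operatorname{rank}\big[M(\ba^1)\,|\cdots|\,M(\ba^m)\big]\le d2^dmr .
\end{equation}
By translation, the bound $d2^dmr$ holds for the targets in any cube of side $r$.
This proves the bound on $n_D$.
The bound on $R_m$ follows because rank is subadditive over subsets of the targets.

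The first inequality in Eq.~\ref{eq:formal} is an equality if each $\phi_{\ba^j}$ has linearly independent entries.
For positive $\ba$, divide the entries of $\phi_\ba$ by $g_\ba$ to obtain $y^{-l}\prod_kq_{a_k+1}^{\epsilon_k}$.
By properties 2 and 3 and semicontinuity, these are independent for some $\ba$.
By property 1, they are then independent for all positive $\ba$ outside the zero set of a nonzero polynomial.
The middle term of Eq.~\ref{eq:formal} also attains its maximum, which is at least $R_m(\T)$, outside the zero set of a nonzero polynomial.
These zero sets have probability $O(1/N)$.
\end{proof}

For the lower bounds we identify a real vector $\bc$ on $\T$ with the polynomial $f=\sum_\bi c_\bi z_1^{i_1}\cdots z_d^{i_d}$.
Let $\Pol(\T)$ be the space of these polynomials.
For $\alpha\in(0,\infty)^d$, define
\begin{equation}
\Phi_\alpha f=f\big(\zeta(\alpha_1y),\dots,\zeta(\alpha_dy)\big).
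\end{equation}
For a subspace $V\subseteq\Pol(\T)$, let $\rho_m(V)$ be the largest rank of $(\Phi_{\alpha^1},\dots,\Phi_{\alpha^m})$ on $V$.
We write $\rho_m(\T)=\rho_m(\Pol(\T))$ and $\rho_0=0$.
The Taylor coefficients are polynomials in the parameters, so the maximum is attained outside a proper algebraic set.
If $V$ is the kernel in $\Pol(\T)$ of a maximizing choice of $m$ maps, then
\begin{equation}\label{eq:chain}
\rho_{m+\mu}(\T)\ge\rho_m(\T)+\rho_\mu(V).
\end{equation}

\begin{lemma}\label{lem:far}
$R_m(\T)\ge\rho_m(\T)$.
\end{lemma}
\begin{proof}
Given $\alpha$, put a driver at $-\ba$ with $a_k=\lceil N/\alpha_k\rceil$.
By property 2, as $N\to\infty$,
\[
\frac{g_{\bi+\ba}(Ny)}{g_\ba(Ny)}=\prod_{k=1}^d\prod_{l=1}^{i_k}q_{a_k+l}(Ny)\to\prod_{k=1}^d\zeta(\alpha_ky)^{i_k}.
\]
Do this for a maximizing choice $\alpha^1,\dots,\alpha^m$, and use Eq.~\ref{eq:kernel} and semicontinuity.
\end{proof}

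To use Eq.~\ref{eq:chain} we must show that a new driver detects a large part of the kernel left by the earlier ones.
We have no description of that kernel, but a second limit splits it into pieces.
A \emph{layer} is a set of the form $\{\bi:i_d=c\}$.
A subspace is \emph{layered} if it is a direct sum of subspaces, each supported in one layer.
For $\beta\in(0,\infty)^{d-1}$, define
\begin{equation}
\Psi_\beta f=f\big(\zeta(\beta_1y),\dots,\zeta(\beta_{d-1}y),y\big).
\end{equation}

\begin{lemma}\label{lem:layer}
For every subspace $V\subseteq\Pol(\T)$ there is a layered subspace $V^\circ\subseteq\Pol(\T)$ of the same dimension such that, for all $\beta^1,\dots,\beta^\mu$, the rank of $(\Psi_{\beta^1},\dots,\Psi_{\beta^\mu})$ on $V^\circ$ is at most $\rho_\mu(V)$.
\end{lemma}
\begin{proof}
For $f\ne0$, let $c(f)$ be the index of the lowest layer meeting its support, and let $f^\circ$ be its part in that layer.
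Gaussian elimination gives a basis $\{f_l\}$ of $V$ for which the $f_l^\circ$ are independent.
Let $V^\circ$ be their span.
As $\varepsilon\to0$ we have $\zeta(\varepsilon y)/\varepsilon\to y$, and so
$\varepsilon^{-c(f_l)}\Phi_{(\beta,\varepsilon)}f_l\to\Psi_\beta f_l^\circ$
for every $\beta$.
Now apply semicontinuity.
\end{proof}

Let $\T[\theta]$ be the random subset of $\T$ obtained by keeping each layer independently with probability $\theta$.

\begin{lemma}\label{lem:sample}
Let $\mu$ divide $m$.
Suppose that, for some fixed $\beta^1,\dots,\beta^\mu$, the expected rank of $(\Psi_{\beta^1},\dots,\Psi_{\beta^\mu})$ on $\Pol(\T[\mu/m])$ is at least $\mu Y/m$.
Then $\rho_m(\T)\ge Y/2$.
\end{lemma}
\begin{proof}
Suppose that $\rho_m(\T)<Y/2$.
For $0\le j<m/\mu$, let $V$ be the kernel of a maximizing choice of $j\mu$ maps.
Let $e_c$ be the codimension of the part of $V^\circ$ in layer $c$ within the part of $\Pol(\T)$ in that layer.
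Then $\sum_ce_c=\rho_{j\mu}(\T)<Y/2$.

The codimension of $V^\circ\cap\Pol(\T[\mu/m])$ in $\Pol(\T[\mu/m])$ is the sum of $e_c$ over the kept layers.
Its expectation is less than $\mu Y/(2m)$.
Passing to a subspace lowers the rank by at most the codimension, so Lemma~\ref{lem:layer} gives $\rho_\mu(V)>\mu Y/(2m)$.
Summing Eq.~\ref{eq:chain} over $j$ gives $\rho_m(\T)>Y/2$, a contradiction.
\end{proof}

\subsection{Two-Dimensional Lattice}
Here the layers are rows, and we use only the map $\Psi=\Psi_1$.
A \emph{relation} is a nonzero $f$ with $\Psi f=0$.
It is \emph{minimal} if no proper subset of its terms forms a relation.
Every relation is a sum of minimal relations with disjoint supports.

We use the following result \cite[Theorem 2.4]{lebl}.
Let $F(X_0,X_1,X_2)$ be a nonzero real homogeneous polynomial with $k$ terms and no nonconstant monomial factor, vanishing on $X_0+X_1+X_2=0$.
If no proper nonempty subset of its terms has a sum vanishing on that plane, then $\deg F\le2k-5$.

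\begin{lemma}\label{lem:plane}
The support of a relation meets at least two rows.
The support $S$ of a minimal relation satisfies $\side(S)\le4|S|-9$.
The rank of $\Psi$ on $\Pol(\T)$ is at least $H_1(\T)/12$.
\end{lemma}
\begin{proof}
Put $z=\zeta(y)$, so that $y=z/(1-z^2)$.
Then $\Psi f=0$ means
\[
\sum_\bi c_\bi z^{i_1+i_2}(1-z^2)^{-i_2}\equiv0 .
\]
This is impossible for a nonzero $f$ supported in one row.

The even and odd parts in $z$ vanish separately.
In a minimal relation, all $i_1+i_2$ therefore have the same parity $e\in\{0,1\}$.
With $w=z^2$, $a=(i_1+i_2-e)/2$ and $b=-i_2$, the relation reads $\sum c_\bi w^a(1-w)^b\equiv0$.
Let $a_0$ and $b_0$ be the least values of $a$ and $b$ on $S$, and let $h$ be the largest value of $a+b$.
The polynomial
\[
F=\sum_{\bi\in S}c_\bi(-X_0)^{h-a-b}X_1^{a-a_0}X_2^{b-b_0}
\]
satisfies the hypotheses above.
Hence each of $a$, $b$ and $a+b$ varies by at most $2|S|-5$ on $S$.
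Since $i_1=a+(a+b)+e$ and $i_2=-b$, we get $\side(S)\le4|S|-9$.

Finally, let $B\subseteq\T$ be maximal such that $\Psi$ is injective on $\Pol(B)$, so that $|B|$ is the rank.
Each $\bi\in\T\setminus B$ is in the support of a minimal relation on $B\cup\{\bi\}$.
Thus $\bi$ lies in a square $Q$ with $\side(Q)\le4|B\cap Q|$.
The same is true for $\bi\in B$, with a square of side one.
Vitali's lemma gives $H_1(\T)\le12|B|$.
\end{proof}

The next lemma is the main step toward Theorem~\ref{thm:drivers}.
It applies to every subspace, however small, and this is what allows us to remove the whole kernel.

\begin{lemma}\label{lem:expand}
Every subspace $V\subseteq\Pol(\T)$ satisfies
\[
\rho_1(V)\ge\frac{\dim V}{512\,\kappa(\T)\,\ell}.
\]
\end{lemma}
\begin{proof}
Write $\kappa=\kappa(\T)$ and take $V^\circ$ from Lemma~\ref{lem:layer}.
In each row, choose a basis of the corresponding part of $V^\circ$ whose members have distinct leftmost nodes.
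Call these nodes \emph{pivots}.
There are $\dim V$ pivots in all.

\emph{Step 1: selecting pivots.}
Keep each row independently with probability $\theta=1/(256\kappa\ell)$.
Call a pivot \emph{good} if its row is kept and, for every $r=1,2,4,\dots$ up to $8|\T|$, the other kept rows contain fewer than $r/16$ targets at distance less than $r$ from it.
There are at most $2\kappa r$ targets within that distance.
By Markov's inequality, the condition for one $r$ fails with probability at most $32\theta\kappa$.
There are at most $\ell+3\le4\ell$ values of $r$, and these conditions are independent of the pivot's own row.
So each pivot is good with probability at least $\theta/2$.

Fix an outcome with at least $(\theta/2)\dim V$ good pivots, and let $V'$ be the span of their basis members.
It suffices to show that $V'$ contains no relation.
Suppose that $f\in V'$ is one.
Every row meeting the support of $f$ is kept, and the leftmost node of the support in that row is a good pivot.

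\emph{Step 2: splitting the relation.}
Partition the support of $f$ into supports of minimal relations.
Whenever the bounding rectangles of two blocks intersect, merge the blocks.
The side of the merged block is at most the sum of the two sides.
We end with blocks whose bounding rectangles are disjoint.
Each block $S$ is the support of a relation and, by Lemma~\ref{lem:plane}, satisfies $\side(S)\le4|S|$.

One of the rectangles has no other rectangle to its left in any of its rows.
This is an observation of Guibas and Yao \cite{guibas}, and we recall the proof.
Call a rectangle \emph{exposed} if nothing lies to its left in its top row.
The leftmost rectangle in the highest occupied row is exposed.
Let $Q$ be an exposed rectangle whose top row is as low as possible.
Suppose that some row of $Q$ has another rectangle to the left of $Q$.
Take the highest such row, which is below the top of $Q$, and the leftmost rectangle $Q'$ in it.
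Then $Q'$ does not meet the next row up.
So $Q'$ is exposed and has a lower top row than $Q$, which is impossible.

\emph{Step 3: counting.}
Let $S$ be the block in $Q$.
In each row that it meets, $S$ contains the leftmost node of the support of $f$.
It meets at least two rows, so it contains two good pivots in different rows.
Choose a power of two $r$ with $\side(S)\le r<2\side(S)\le8|S|$.
Every node of $S$ is at distance less than $r$ from both pivots, and lies outside the row of at least one of them.
Hence $|S|<2r/16<|S|$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drivers}]
The lower bound is in Lemma~\ref{lem:upper}.
Eq.~\ref{eq:chain} and Lemma~\ref{lem:expand} give
\[
|\T|-\rho_m(\T)\le\Big(1-\frac1{512\kappa\ell}\Big)^m|\T| .
\]
The right side is less than one for $m=\lfloor512\kappa\ell\ln|\T|\rfloor+1\le360\kappa\ell^2$.
Then $R_m(\T)=|\T|$ by Lemma~\ref{lem:far}.

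The support of a minimal relation has $|S|>2+\side(S)/4$.
Under the last hypothesis of the theorem, $\Psi$ is therefore injective on $\Pol(\T)$.
Lemmas~\ref{lem:far} and \ref{lem:layer} give $R_1(\T)=|\T|$.
\end{proof}

One logarithm above came from a union bound over scales.
For Theorem~\ref{thm:rank2} we avoid it by paying for the loss at each scale with a decrease in variance.

\begin{lemma}\label{lem:variance}
If $\kappa(\T)\le m$, then $\E\,H_1(\T[1/m])\ge|\T|/(32m)$.
\end{lemma}
\begin{proof}
Take a dyadic square $Q_0\supseteq\T$.
Split it into its lower and upper halves, split each half into two squares, and continue down to single nodes.
We attach a random variable $X$ to each of these rectangles.
For a node, $X=1$ if it belongs to $\T[1/m]$ and $X=0$ otherwise.
For a rectangle whose two children carry $X'$ and $X''$, put
\[
X=\begin{cases}X'+X''&\text{for a half square,}\\ \min\{2r,X'+X''\}&\text{for a square of side }r.\end{cases}
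\]
For a rectangle of width $r$, let $G=\E X-\Var(X)/(2r)$.
We claim that $G\ge G'+G''$, where $G'$ and $G''$ belong to the children.

For a half square, the children have width $r/2$, and the claim follows from $\Var(X'+X'')\le2\Var X'+2\Var X''$.

For a square, the children have width $r$.
They occupy different rows, so $X'$ and $X''$ are independent.
Put $Z=X'+X''-X\ge0$.
We have $X=2r$ whenever $Z>0$, and $\E X\le r$ because the square contains at most $mr$ targets.
Thus $\Cov(X,Z)=(2r-\E X)\,\E Z\ge r\,\E Z$, and
\[
\Var X'+\Var X''=\Var(X+Z)\ge\Var X+2r\,\E Z .
\]
Since $\E X=\E X'+\E X''-\E Z$, the claim follows.

At a target $G\ge1/(2m)$, and at any other node $G=0$.
Hence the variable $X_0$ attached to $Q_0$ has $\E X_0\ge|\T|/(2m)$.
By construction, $X_0$ is at most twice the sum of the sides in any cover of $\T[1/m]$ by dyadic squares.
Each square of side $r$ is covered by four dyadic squares of side less than $2r$, so $X_0\le16H_1(\T[1/m])$.
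\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank2}]
Take $S$ from Lemma~\ref{lem:frostman}.
By Lemmas~\ref{lem:plane} and \ref{lem:variance}, the expected rank of $\Psi$ on $\Pol(S[1/m])$ is at least $|S|/(384m)$.
Lemma~\ref{lem:sample} with $\mu=1$ gives
\begin{equation}\label{eq:base}
\rho_m(\T)\ge\rho_m(S)\ge|S|/768\ge H_m(\T)/2304 .
\end{equation}
Lemmas~\ref{lem:upper} and \ref{lem:far} complete the proof.
\end{proof}

\subsection{$d$-Dimensional Lattice}
In this subsection $C$ and $c$ are positive constants that depend only on $d$ and may change from line to line.

For $d\ge3$ we have no analogue of the linear bound in Lemma~\ref{lem:plane}.
The Wronskian bounds for vanishing sums \cite{bm,voloch} are quadratic in the number of terms, so they allow only about $\sqrt r$ targets in a cube of side $r$.
We instead use the underlying identity for a whole subspace (see also \cite{granville}) to compare two of its bases.
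This shows that little rank is shared across a typical coordinate hyperplane.

\begin{lemma}\label{lem:wronski}
There is $K\ge1$, depending only on $d$, with the following property.
Let $\beta$ have distinct entries, and let $L\ge1$ and $n\le2^L$.
Let $Q_1,\dots,Q_n$ be cubes of side $r$ with lowest corners $\bj_1,\dots,\bj_n$.
Suppose that any $n'\ge2$ of these corners have diameter at least $KLn'r$.
Then all subspaces $U_l\subseteq\Psi_\beta(\Pol(Q_l))$ satisfy
\[
\dim\sum_lU_l\ge\frac12\sum_l\dim U_l .
\]
\end{lemma}
\begin{proof}
Dimensions do not change when we extend scalars to $\mathbb{C}$.

\emph{Step 1: the curve.}
Let $\Gamma$ be the compact Riemann surface of the functions $z_k=\zeta(\beta_ky)$, $k<d$, and $z_d=y$.
By property 3 it has $2^{d-1}$ sheets over the $y$-sphere.
It is branched only where some $1+4\beta_k^2y^2$ vanishes, so its genus $\gamma$ is at most $C$.

All zeros and poles of the $z_k$ lie in the set $\Sigma$ of the $2^d$ points over $y=0$ and $y=\infty$.
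For $P\in\Sigma$, let $\bv_P=(\ord_Pz_1,\dots,\ord_Pz_d)$.
The conjugate of $\zeta$ is $-1/\zeta$, so all the vectors $(\pm1,\dots,\pm1,1)$ occur over $y=0$.
Over $y=\infty$ we have $\bv_P=(0,\dots,0,-1)$.
In particular $\sum_P\bv_P=0$.

Let $U$ be a space of meromorphic functions of dimension $h\ge1$ with no poles outside $\Sigma$.
At any point $P$ its nonzero elements have exactly $h$ distinct orders.
Let $o_P$ be their sum.
The Wronskian of a basis of $U$ is a nonzero $\binom h2$-fold differential of order $o_P-\binom h2$ at $P$.
This gives Pl\"ucker's formula,
\[
\sum_{P\in\Gamma}\Big(o_P-\binom h2\Big)=\binom h2(2\gamma-2).
\]
The terms with $P\notin\Sigma$ are nonnegative, so
\begin{equation}\label{eq:plucker}
\sum_{P\in\Sigma}o_P\le Ch^2 .
\end{equation}

\emph{Step 2: comparing two bases.}
For a set $J$ of indices, put $h(J)=\dim\sum_{l\in J}U_l$.
Fix $J$ with $|J|\ge2$ and $h=h(J)\ge1$, and let $U=\sum_{l\in J}U_l$.
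After division by the monomial of $\bj_l$, the elements of $U_l$ have poles only on $\Sigma$, of order at most $dr$.
Hence $\dim U_l\le Cr$ and $h\le C|J|r$.

Choose a basis of each $U_l$, $l\in J$, and give its members the label $\bj_l$.
For a basis $B$ of $U$ extracted from this collection, let $\bj(B)$ be the sum of its labels.
A member labeled $\bj_l$ has order at least $\bv_P\cdot\bj_l-dr$ at $P\in\Sigma$.
The orders of any basis of $U$ sum to at most $o_P$, so
\[
o_P\ge\bv_P\cdot\bj(B)-drh .
\]
Use this in Eq.~\ref{eq:plucker}, with a basis $B'$ at one point $P$ and a basis $B$ at all the others.
Since $\sum_P\bv_P=0$, we obtain
\[
\bv_P\cdot\big(\bj(B')-\bj(B)\big)\le C(h^2+rh)\le Ch|J|r .
\]
We may exchange $B$ and $B'$, and the $\bv_P$ span $\mathbb{R}^d$.
So every coordinate of $\bj(B')-\bj(B)$ is at most $Ch|J|r$ in absolute value.

Fix a coordinate $k$.
For $t\in\mathbb{Z}$, let $J_t^-$ consist of the $l\in J$ whose corner has $k$th coordinate at most $t$, and let $J_t^+=J\setminus J_t^-$.
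Choose $B$ greedily in increasing order of the $k$th coordinate of the labels, and $B'$ greedily in decreasing order.
The number of members whose coordinate exceeds $t$ is $h-h(J_t^-)$ for $B$ and $h(J_t^+)$ for $B'$.
The sum over $t$ of the difference of these numbers is the $k$th coordinate of $\bj(B')-\bj(B)$.
Thus
\begin{equation}\label{eq:cuts}
\sum_{t\in\mathbb{Z}}\big(h(J_t^-)+h(J_t^+)-h\big)\le Ch|J|r ,
\end{equation}
and every term on the left is nonnegative.

\emph{Step 3: balanced cuts.}
In each coordinate, let $t_k^-$ be the least integer such that at least $|J|/(4d)$ corners have $k$th coordinate at most $t_k^-$.
Let $t_k^+$ be the greatest integer such that at least $|J|/(4d)$ corners have $k$th coordinate at least $t_k^+$.
More than $|J|/2$ corners, and so at least two, lie in $\prod_k[t_k^-,t_k^+]$.
By hypothesis, $t_k^+-t_k^-\ge KL|J|r/2$ for some $k$.
Eq.~\ref{eq:cuts} now gives an integer $t\in[t_k^-,t_k^+)$ with
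\[
h(J_t^-)+h(J_t^+)\le\Big(1+\frac C{KL}\Big)h(J).
\]
Both parts have at most $(1-\frac1{4d})|J|$ elements.
Start from all $n$ indices and repeat, discarding parts with $h=0$.
After at most $4dL$ generations only single indices remain.
Hence $\sum_l\dim U_l\le e^{C/K}\dim\sum_lU_l$, and a large $K$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rankd}]
By Lemmas~\ref{lem:upper} and \ref{lem:far}, it suffices to prove
\begin{equation}\label{eq:induct}
\rho_m(\T)\ge c\,\ell^{-4(d-2)}H_m(\T).
\end{equation}
We use induction on $d$, starting from Eq.~\ref{eq:base}.
Rounding $m$ down to a power of two lowers $H_m$ by at most a factor of two.
By Lemma~\ref{lem:frostman}, we may therefore assume that $m$ is a power of two and $\kappa(\T)\le m$, so that $H_m(\T)=|\T|$.

\emph{Step 1: clusters of one size and density.}
A \emph{cell} is a $(d-1)$-dimensional dyadic cube in one layer.
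Choose successively $S_1\subseteq S_2\subseteq S_4\subseteq\dots\subseteq S_m$, where $S_\mu$ is a maximal subset of $\T$ with at most $\mu\side(Q)$ nodes in every cell $Q$.
Then $S_m=\T$.
Call a cell \emph{$\mu$-full} if equality holds for it, and let $F_\mu$ be the set of nodes of $S_\mu$ in $\mu$-full cells.
A $\mu$-full cell has $\mu\side(Q)\le|\T|$, and for each $\mu$ the maximal $\mu$-full cells are disjoint.

We have $F_1=S_1$.
By maximality of $S_\mu$, every node of $S_{2\mu}\setminus S_\mu$ lies in a maximal $\mu$-full cell $Q$.
Such a cell contains at most $\mu\side(Q)$ of these nodes.
Hence $|S_{2\mu}\setminus S_\mu|\le|F_\mu|$, and $|\T|\le2\sum_\mu|F_\mu|$.

At most $\ell$ values of $\mu$ and $\ell$ values of the side occur among full cells.
So there are $\mu$, $r$ and disjoint $\mu$-full cells $Q_1,\dots,Q_n$ of side $r$ with
\begin{equation}\label{eq:many}
n\mu r\ge|\T|/(2\ell^2).
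\end{equation}
Let $\T_l=S_\mu\cap Q_l$, and let $\bj_l$ be the lowest corner of $Q_l$.
Then $|\T_l|=\mu r$, and the part of $S_\mu$ in any one layer has linear density at most $2^d\mu$.

\emph{Step 2: the rank of one cluster.}
Regard $\T_l$ as a subset of $\mathbb{Z}^{d-1}$.
Eq.~\ref{eq:mass} gives $H_\mu(\T_l)\ge2^{-d}\mu r$.
On a single layer, $\Psi_\beta$ is a power of $y$ times the $(d-1)$-dimensional map $\Phi_\beta$.
Choose $\beta^1,\dots,\beta^\mu$, each with distinct entries, that are maximizing for all the $\T_l$ at once.
Let $U_{l,j}$ be the image under $\Psi_{\beta^j}$ of the common kernel of $\Psi_{\beta^1},\dots,\Psi_{\beta^{j-1}}$ in $\Pol(\T_l)$.
The induction hypothesis gives
\begin{equation}\label{eq:cluster}
\sum_{j=1}^\mu\dim U_{l,j}\ge c\,\ell^{-4(d-3)}\mu r .
\end{equation}

\emph{Step 3: separating the clusters.}
Let $r'\ge r$.
The cells whose corners are within distance $r'$ of $\bj_l$ lie in a cube of side $3r'$, and each contains $\mu r$ nodes of $S_\mu$.
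So there are at most $3mr'/(\mu r)$ of them, and at most $Cr'/r$ of them are in the layer of $Q_l$.

Keep each layer with probability $\mu/m$, and mark each cell with probability $\eta$, all independently.
A cell is \emph{active} if it is marked and its layer is kept.
Given that $Q_l$ is active, the expected number of other active corners within distance $r'$ of $\bj_l$ is at most $C\eta r'/r$.
Call $Q_l$ \emph{good} if it is active and this number is less than $r'/(4K\ell r)$ for every $r'=r,2r,4r,\dots$.
The condition is automatic once $r'/r\ge4K\ell n$, so at most $C\ell$ values of $r'$ matter.
By Markov's inequality, an active cell fails to be good with probability at most $C\eta\ell^2$.
Fix $\eta=c/\ell^2$ so that this is at most $1/2$.

Suppose that $n'\ge2$ good corners have diameter $\Delta$.
Let $r'$ be the least of $r,2r,4r,\dots$ with $r'\ge\Delta$.
Then $r'>4K\ell r(n'-1)>r$, so $r'<2\Delta$ and $\Delta\ge K\ell n'r$.
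The good corners therefore satisfy the hypothesis of Lemma~\ref{lem:wronski} with $L=\ell$.

\emph{Step 4: adding the ranks.}
The rank of $(\Psi_{\beta^1},\dots,\Psi_{\beta^\mu})$ on $\Pol(\T[\mu/m])$ is the sum over $j$ of the rank of $\Psi_{\beta^j}$ on the kernel of the preceding maps.
It is therefore at least
\[
\sum_{j=1}^\mu\dim\sum_{l\text{ good}}U_{l,j}\ge\frac12\sum_{l\text{ good}}\sum_{j=1}^\mu\dim U_{l,j}.
\]
The expected number of good cells is at least $n\eta\mu/(2m)$.
By Eqs.~\ref{eq:many} and \ref{eq:cluster}, the expected rank is at least $(\mu/m)\,c\,\ell^{-4(d-2)}|\T|$.
Lemma~\ref{lem:sample} now gives Eq.~\ref{eq:induct}.
\end{proof}

\begin{corollary}\label{cor:groups}
For $d\ge2$, there are a set $\D$ of at most $\lceil\kappa(\T)\rceil$ drivers and a partition of $\T$ into at most $C\ell^{4(d-2)}$ groups such that $\D$ controls each group separately.
\end{corollary}
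\begin{proof}
Let $m=\lceil\kappa(\T)\rceil$, so that $H_m(S)=|S|$ for all $S\subseteq\T$.
By Lemma~\ref{lem:upper}, one driver set attains $R_m(S)$ for all these $S$ at once.
Edmonds' theorem \cite{edmonds} states that a finite family of vectors splits into $k$ independent families if every subfamily $S$ has rank at least $|S|/k$.
Apply it to the vectors whose Gram matrix is $\bar W$, using Theorems~\ref{thm:rank2} and \ref{thm:rankd}.
\end{proof}

\section{EXAMPLES}\label{sec:example}
\subsection{A Square Array of Targets}
Let $\T$ be an $n\times n$ array in $\mathbb{Z}^2$ with spacing $b$ in both directions.
A square that meets $j$ rows or $j$ columns of the array has side at least $(j-1)b+1$.
It follows that $n/b\le\kappa(\T)\le\max\{1,2n/b\}$.
By Eq.~\ref{eq:mass} and Theorem~\ref{thm:rank2}, $R_m(\T)$ is within absolute constant factors of
\[
\min\{n^2,\,mnb\}.
\]
By Theorem~\ref{thm:drivers}, one driver controls all $n^2$ targets when $b\ge4(n+1)$, and no single driver does so when $b<n/8$.

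For comparison, the graph distance from any node takes at most $2n-1$ values on the targets in each quadrant around that node.
An argument that credits a driver with one target per distance thus certifies fewer than $8n$ targets per driver, whatever the spacing.

\subsection{Control Energy of a Finite Lattice}
Consider the finite lattice $\{-L,\dots,L\}^d$ with the same edge and self-loop weights, and let $\bar W_L$ be its output Gramian.
The worst-case energy of a unit control action is $1/\lambda_{\min}(\bar W_L)$, which may be infinite.
Let $E_L(m)$ be its minimum over all sets of at most $m$ drivers in the finite lattice.

\begin{corollary}\label{cor:finite}
Fix $d\ge2$, $\T$, $p$, $s$ and $t_f$, and let $L\to\infty$.
If $m\ge n_D(\T)$, then $\limsup E_L(m)<\infty$.
If $m<n_D(\T)$, then
\[
E_L(m)\ge\exp\big((2-o(1))L\ln L\big).
\]
\end{corollary}
\begin{proof}
The response of a target to an impulse at a driver is $e^{-p\tau}\sum_nw_n(s\tau)^n/n!$, where $w_n\le(2d)^n$ counts the nearest neighbor walks of length $n$ between them.
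Let $\T\subseteq\{0,\dots,L_0\}^d$.
The finite and infinite lattices have the same $w_n$ for $n\le L-L_0$, wherever the driver is.
On $[0,t_f]$ their responses therefore differ by at most
\[
\varepsilon_L=\sum_{n>L-L_0}\frac{(2dst_f)^n}{n!}=e^{-(1+o(1))L\ln L}.
\]
If $m\ge n_D(\T)$, fix drivers that control $\T$ in the infinite lattice.
Then $\bar W_L$ converges to a positive definite matrix.
If $m<n_D(\T)$, every driver set admits a unit vector $\bc$ satisfying Eq.~\ref{eq:kernel}.
For this vector, $\bc^T\bar W_L\bc\le mt_f|\T|\varepsilon_L^2$.
\end{proof}

In two dimensions, the energy thus diverges with the size of the lattice for fewer than $\kappa(\T)/8$ drivers, and $360\kappa(\T)\ell^2$ drivers suffice to keep it bounded.

\section{CONCLUSION}
We have related the output controllability of an infinite lattice to the geometry of its target set.
In two dimensions, the linear density gives the number of drivers up to a squared logarithm, and the $m$-content gives the best rank of the output Gramian up to constant factors.
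In higher dimensions the rank law holds up to a polylogarithmic factor.
These results describe when the invertibility assumption of \cite{ks} can be met.

Three questions remain open.
We do not know whether the logarithms in Theorems~\ref{thm:drivers} and \ref{thm:rankd} can be removed.
For $d\ge3$ we have not proved the analogue of the upper bound in Theorem~\ref{thm:drivers}, since Corollary~\ref{cor:groups} controls the targets only one group at a time.
Finally, our drivers are chosen for rank alone, and it remains to find the least energy that the same number of drivers can achieve.

\end{document}
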